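# A Kernel-Dependent Threshold for Spectral Truncation in Fractional Graph-Laplacian Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fractional Laplace learning interpolates finitely many labels by minimizing a graph analogue of the $\mathrm W^{s,2}$ semi-norm. On a random geometric graph with $n$ vertices and length-scale $\varepsilon$, it forgets the labels when $n\varepsilon^{2s}\to\infty$. Weihs and Thorpe conjectured that restricting the problem to the first $K\asymp\varepsilon^{-d/2}$ eigenvectors prevents this. We study how many eigenvectors can be kept. We work on the $d$-dimensional torus with a smooth positive density, $s>d/2$ and $\varepsilon$ above the usual lower bound, and all limits are in probability. The labels are retained whenever $1\ll K\ll\varepsilon^{-2s}$, and the exponent $2s$ cannot be improved in general. We then find the exact limit for all $1\ll K\ll n$ when the density has a flat minimum (for instance, is uniform) and the Fourier transform of the kernel has power-law asymptotics of order $\beta$ with a non-trivial positive part. In this setting the labels are retained if and only if
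$$\varepsilon^{2s}\min\Big\{K,\ \varepsilon^{-d}\Big(\frac{n\varepsilon^d}{\log\min\{n/K,\varepsilon^{-d}\}}\Big)^{d/(2\beta)}\Big\}\to0 .$$
The critical exponent of the length-scale therefore depends on the smoothness of the kernel. The proof rests on a local Weyl law for eigenvectors of index far beyond $\varepsilon^{-d}$.

## 1 Introduction

A semi-supervised algorithm should continue to use its labels as the amount of unlabelled data grows. Let $x_1,\dots,x_n$ be iid feature vectors, of which the first $N$ carry labels $\ell_1,\dots,\ell_N$. Let $\Delta_n$ be the graph Laplacian built from a kernel $\eta$ at length-scale $\varepsilon_n$. Fractional Laplace learning [20, 5] minimizes $\langle u,\Delta_n^su\rangle$ subject to $u(x_i)=\ell_i$ for $i\le N$.

Weihs and Thorpe [19] showed that the minimizers converge to a continuum interpolant if $s>5d/2+4$, $n\varepsilon_n^{(s-1)/2}$ is bounded and $n\varepsilon_n^{d+4}\gg\log n$. They also showed that the constraints disappear if $n\varepsilon_n^{2s}\to\infty$. Since the upper bound on $\varepsilon_n$ comes from the tail of the spectrum, they proposed to minimize only over the first $K_n\asymp\varepsilon_n^{-d/2}$ eigenvectors. They conjectured that this problem is well-posed for $s>d/2$ with no upper bound on $\varepsilon_n$, and ill-posed for $s<d/2$ [19, last remark of Section 4.1]. They also asked whether the exponent in $K_n$, which comes from their eigenvector bounds, can be improved [19, Section 5.2].

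Theorem 3.1 proves the conjecture, in the sense of convergence in probability, for all $1\ll K_n\ll\varepsilon_n^{-2s}$. Our main contribution is to determine what happens beyond this range. For the densities and kernels described in the abstract, Theorem 3.2 shows that keeping $K_n=o(n)$ eigenvectors turns the constraints on the flat minimum into quadratic penalties, with an explicit weight. This gives a necessary and sufficient condition for well-posedness.

In the consistency results of [13, 5, 19], the kernel enters only through a constant. Here it changes the exponents. For example, take uniform data with
$$d=s=2,\qquad \varepsilon_n=n^{-1/6},\qquad K_n=\lfloor n^{3/4}\rfloor .$$
With the kernel $\mathbb 1_{[0,1]}(r)$ the minimizers converge to a constant. With the kernel $(1-r^2)_+$ they converge to the continuum interpolant.

The mechanism is easiest to describe for uniform data. Up to scaling, the bulk of the spectrum sits at the typical degree, which we normalize to $1$. Two families of eigenvectors have eigenvalues below $1-t$:

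- Fourier modes $\xi$ with $\hat\eta(\varepsilon_n\xi)\ge t$. There are about $\varepsilon_n^{-d}t^{-d/\beta}$ of these, and they can be combined into a spike at any labelled point.
- Vectors concentrated on the vertices of degree below $1-t$. These are of no use at a typical labelled point.

As $t$ decreases, the second family takes over once $t$ reaches the scale of the degree fluctuations. After that, additional eigenvectors hardly make spikes cheaper. Theorem 3.3 makes this picture precise.

Section 2 collects background material and discusses related works. Section 3 contains the setting and the main results, and Section 4 the proofs.

## 2 Background

We state the results that we use without proof and then review the literature. The notation is fixed in Section 3.1.

### 2.1 Spectral Convergence

Graph functions are usually compared with continuum functions in the $\mathrm{TL}^2$ metric of [7]. When the limit $u$ is continuous, $\mathrm{TL}^2$ convergence of $u_n$ to $u$ is equivalent to $\|u_n-u\|_{\mathrm L^2(\mu_n)}\to0$, and we use this form throughout. The next theorem is due to [8] for Euclidean domains. See [6] for closed manifolds and [19] for its use on the torus.

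**Theorem 2.1.** *Convergence of eigenpairs.* Assume S.1, M.1, D.1, W.1 and L.1. Almost surely, the following holds for each fixed $M$. We have $\lambda_{n,k}\to\lambda_k$ for $k\le M$. Moreover, every subsequence has a further subsequence along which $\psi_{n,1},\dots,\psi_{n,M}$ converge in $\mathrm{TL}^2$ to orthonormal eigenfunctions of $\Delta_\rho$ with eigenvalues $\lambda_1,\dots,\lambda_M$.

### 2.2 Tail Inequalities

**Theorem 2.2.** *Sums of independent variables.* Let $X_1,\dots,X_n$ be independent and let $z>0$.

1. If the $X_j$ are centred Hermitian $r\times r$ matrices with $\|X_j\|\le B$ and $\|\sum_j\mathbb EX_j^2\|\le v^2$, then
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge z\Big)\le2r\exp\Big(-\frac{z^2}{2v^2+2Bz/3}\Big).$$
2. If $X_j\ge0$ are scalars with $\sum_j\mathbb EX_j^2\le v^2$, then $\mathbb P(\sum_j(X_j-\mathbb EX_j)\le-z)\le e^{-z^2/(2v^2)}$.
3. For each $\delta>0$ there is $C_\delta$ with the following property. If the $X_j$ are real and centred, $|X_j|\le B$, $\sum_j\mathbb EX_j^2=v^2$ and $C_\delta v\le z\le v^2/(C_\delta B)$, then $\mathbb P(\sum_jX_j>z)\ge e^{-(1+\delta)z^2/(2v^2)}$.

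Part 1 is Bernstein's inequality [15, Theorem 1.4]. Part 2 is the Chernoff bound obtained from $e^{-x}\le1-x+x^2/2$ for $x\geq 0$. Part 3 is Kolmogorov's converse inequality [11, Lemma 8.1].

### 2.3 Related Works

Upper bounds on the length-scale in semi-supervised learning were found for the $p$-Laplacian in [13] and for powers of the Laplacian in [5, 19]. Learning in the span of the first eigenvectors goes back to [1], and truncated fractional priors are studied in [12]. The closest result to ours is that of Weihs, Bertozzi and Thorpe [18], who prove consistency of truncated higher-order energies. Their fidelity term is continuous in $\mathrm{TL}^2$, which excludes pointwise constraints.

The quantitative eigenpair estimates of [6, 2] apply to indices of order at most $\varepsilon_n^{-d}$. The threshold that we find lies beyond this range, where the graph eigenvalues no longer approximate those of $\Delta_\rho$. For a fixed length-scale, von Luxburg, Belkin and Bousquet [16] identified the range of the degree function as the essential spectrum of the limiting unnormalized Laplacian, and observed that the associated eigenvectors resemble Dirac masses. Our analysis concerns a shrinking window at the lower edge of this range.

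Several of our tools adapt known ideas. The kernel representation of splines is classical [17]. Splitting a kernel matrix into a low-rank part and a small Hilbert–Schmidt part follows [10]. Lemma 4.5 is a Davis–Kahan argument [4], related to bounds for Sylvester equations with nearly low-rank data [14]. The sampling inequality (16) is in the spirit of [3]. The constant in Lemma 4.7 matches the one known for the maximal deviation of kernel density estimators [9].

## 3 Main Results

### 3.1 Notation and Setting

#### 3.1.1 Graph Setting

Let $\Omega_n=\{x_i\}_{i=1}^n$ be sampled from a measure $\mu$ with density $\rho$, and let $\mu_n$ be the empirical measure. We write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the inner product and norm of $\mathrm L^2(\mu_n)$. Put $\eta_\varepsilon(x)=\varepsilon^{-d}\eta(|x|/\varepsilon)$ and $\sigma_\eta=\frac1d\int_{\mathbb R^d}\eta(|x|)|x|^2\,dx$. The graph Laplacian and its continuum limit are
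$$\Delta_nu(x_i)=\frac{2}{\sigma_\eta n\varepsilon_n^2}\sum_{j=1}^n\eta_{\varepsilon_n}(x_i-x_j)\big(u(x_i)-u(x_j)\big),\qquad \Delta_\rho u=-\frac1\rho\operatorname{div}(\rho^2\nabla u).$$
Their eigenpairs, in increasing order, are $(\lambda_{n,k},\psi_{n,k})$ and $(\lambda_k,\psi_k)$. The eigenfunctions are orthonormal in $\mathrm L^2(\mu_n)$ and $\mathrm L^2(\mu)$ respectively. In a multiple eigenspace of $\Delta_n$ the basis is drawn uniformly at random, so that the construction is invariant in law under permutations of the sample.

#### 3.1.2 Variational Problems

The truncated problem is
$$u_n\in\operatorname{argmin}\Big\{\langle u,\Delta_n^su\rangle_n:\ u\in\operatorname{span}\{\psi_{n,k}\}_{k\le K_n},\ u(x_i)=\ell_i\text{ for }i\le N\Big\}.\tag{1}$$
The proofs show that it has a unique solution with probability tending to one.

Let $\mathcal E^{(s)}_\infty(u)=\sum_k\lambda_k^s\langle u,\psi_k\rangle_{\mathrm L^2(\mu)}^2$. For $s>d/2$ and $\boldsymbol\tau\in[0,\infty)^N$, let $u^{\boldsymbol\tau}$ be the minimizer of
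$$\mathcal E^{(s)}_\infty(u)+\sum_{i=1}^N\frac{|u(x_i)-\ell_i|^2}{\tau_i},$$
where $\tau_i=0$ stands for the constraint $u(x_i)=\ell_i$. Thus $u^{\boldsymbol 0}$ is the continuum interpolant of [19]. We call (1) *well-posed* if $\|u_n-u^{\boldsymbol0}\|_n\to0$ in probability.

The *leverage* of the vertex $x_i$ is
$$p_{n,i}=\sum_{k\le K_n}\psi_{n,k}(x_i)^2 .$$

### 3.2 Assumptions

The following *standing assumptions* are used throughout.

- **S.1** The space is $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\ge2$.
- **M.1** The density $\rho$ is smooth and strictly positive.
- **D.1** The $x_i$ are iid with law $\mu$.
- **D.2** The number $N$ and the labels $\ell_1,\dots,\ell_N\in\mathbb R$ are fixed, and the labels are not all equal.
- **W.1** The kernel $\eta\ge0$ is non-increasing, Lipschitz on $[0,1]$ and zero on $(1,\infty)$, with $\int_{\mathbb R^d}\eta(|x|)\,dx=1$.
- **L.1** We have $\varepsilon_n\to0$ and $n\varepsilon_n^d\gg\log n$. If $d=2$, we have $n\varepsilon_n^2\gg(\log n)^{3/2}$.
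- **K.1** We have $K_n\le n$ and $K_n\to\infty$.

The sharp results need two further assumptions. Write $\rho_0=\min\rho$, $\Sigma=\{\rho=\rho_0\}$ and $\hat\eta(\zeta)=\int_{\mathbb R^d}\eta(|x|)e^{-2\pi\mathrm i\zeta\cdot x}dx$. Lebesgue measure is denoted by $|\cdot|$.

- **M.2** (Flat minimum.) We have $|\Sigma|>0$ and $|\partial\Sigma|=0$.
- **W.2** There are $\beta>d/2$ and a continuous $1$-periodic function $\Phi$ with $\max\Phi>0$ such that $\hat\eta(\zeta)=|\zeta|^{-\beta}\big(\Phi(|\zeta|)+o(1)\big)$ as $|\zeta|\to\infty$.

Assumption M.2 covers the uniform density, as well as bumps supported in finitely many balls over a uniform background. Assumptions W.1 and W.2 hold for $\eta(r)=c(1-r^2)^q\mathbb 1_{[0,1]}(r)$ with $q=0$ or $q\ge1$. Indeed, $\hat\eta(\zeta)=c\pi^{-q}\Gamma(q+1)|\zeta|^{-d/2-q}J_{d/2+q}(2\pi|\zeta|)$, so that
$$\beta=\frac{d+1}2+q,\qquad\Phi(r)=c\pi^{-q-1}\Gamma(q+1)\cos\Big(2\pi r-\frac{\pi\beta}2\Big).$$
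The experiments in [19] use $\rho\equiv1$ and $q=0$.

### 3.3 Main Results

We begin with the conjecture of [19].

**Theorem 3.1.** *Consistency of the truncated problem.* Under the standing assumptions:

1. if $s>d/2$ and $K_n\varepsilon_n^{2s}\to0$, then (1) is well-posed;
2. if $0<s\le d/2$, then $\min_{c\in\mathbb R}\|u_n-c\|_n\to0$ in probability.

To go further, let $\omega_d$ be the volume of the unit ball, let $\|\eta\|_2^2=\int_{\mathbb R^d}\eta(|x|)^2dx$, and define
$$\Lambda_n=\log\min\Big\{\frac n{K_n},\varepsilon_n^{-d}\Big\},\qquad t_n=\|\eta\|_2\sqrt{\frac{2\Lambda_n}{\rho_0n\varepsilon_n^d}},$$
$$\kappa_\eta=\omega_d\int_0^1\Phi_+(r)^{d/\beta}dr,\qquad R_n=\kappa_\eta\,\varepsilon_n^{-d}\,t_n^{-d/\beta}.$$

**Theorem 3.2.** *Exact limit and sharp threshold.* Suppose that the standing assumptions, M.2 and W.2 hold, that $s>d/2$ and that $K_n=o(n)$. Set
$$\tau_n=\frac1{\rho_0}\Big(\frac{\sigma_\eta\varepsilon_n^2}{2\rho_0}\Big)^s\min\Big\{\frac{K_n}{|\Sigma|},R_n\Big\},\qquad\boldsymbol\tau_n=\big(\tau_n\mathbb 1_\Sigma(x_i)\big)_{i\le N}.$$
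Then $\|u_n-u^{\boldsymbol\tau_n}\|_n\to0$ in probability. Problem (1) is well-posed if and only if $\varepsilon_n^{2s}\min\{K_n,R_n\}\to0$.

The main ingredient is the following statement about the eigenvectors alone.

**Theorem 3.3.** *Saturation of the leverage.* Suppose that the standing assumptions, M.2 and W.2 hold, that $\varepsilon_n^{-d}\ll K_n\ll n$, and that $n\varepsilon_n^d\ge n^c$ for some $c>0$. Then, for each fixed $i$,
$$\frac{\rho_0\,p_{n,i}}{\min\{K_n/|\Sigma|,R_n\}}\to\mathbb 1_\Sigma(x_i)\quad\text{in probability.}$$

The average of $p_{n,i}$ over all vertices is exactly $K_n$. When $K_n\gg R_n$, this average is therefore carried by a vanishing fraction of the vertices.

**Corollary 3.4.** *Phase diagram for uniform data.* Suppose that the standing assumptions and W.2 hold, with $\rho\equiv1$ and $s>d/2$. Let $\varepsilon_n=n^{-a}$ and $K_n=\lfloor n^b\rfloor$, where $0<a<1/d$ and $0<b<1$. Define
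$$a_*=\frac{d}{d^2+2\beta(2s-d)}<\frac1{2s}.$$

1. If $a\ge a_*$ or $b<2sa$, then (1) is well-posed.
2. If $a<a_*$ and $b=2sa$, then $u_n$ converges to $u^{\boldsymbol\tau}$ with $\tau_i=(\sigma_\eta/2)^s$ for all $i$.
3. If $a<a_*$ and $b>2sa$, then $u_n$ converges to the constant $\frac1N\sum_i\ell_i$.

All convergences are in $\|\cdot\|_n$, in probability.

Part 2 shows that the condition $K_n\varepsilon_n^{2s}\to0$ in Theorem 3.1 cannot be relaxed to $K_n\varepsilon_n^{2s}=O(1)$. Thus the level $\varepsilon_n^{-d/2}$ of [19] can be raised to $o(\varepsilon_n^{-2s})$ and, without further assumptions, no higher. For the indicator kernel with $d=2$ and $s=16$, as in the experiments of [19], we get $a_*=1/47$, whereas $1/(2s)=1/32$.

Since $a_*\to0$ as $\beta\to\infty$, smooth kernels should have no polynomial threshold. This is the case.

**Proposition 3.5.** *Smooth kernels.* Suppose that the standing assumptions and M.2 hold, that $s>d/2$ and that $\eta(|\cdot|)\in \mathrm C^\infty(\mathbb R^d)$. If $K_n=o(n)$ and $\varepsilon_n\le n^{-a}$ for some $a>0$, then (1) is well-posed.

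**Remark 3.6.** *Scope.* The condition $|\Sigma|>0$ is needed for the lower bound: by Proposition 4.3 and Lemma 4.4, labels outside $\Sigma$ are retained whenever $K_n=o(n)$. Our convergence is in probability and in $\mathrm{TL}^2$, and we do not claim the almost sure uniform convergence considered in [19]. The range $K_n\asymp n$ is covered only by Theorem 3.1.

## 4 Proofs

After some background results, we reduce the learning problem to the size of the leverages. We then prove a local Weyl law, count the vertices of low degree, and combine the two.

We write $\varepsilon=\varepsilon_n$, $K=K_n$ and $m=n\varepsilon^d$. Constants $c,C>0$ do not depend on $n$ and may vary between occurrences. "Whp" means with probability tending to one, $o_{\mathbb P}$ and $O_{\mathbb P}$ have their usual meaning, and $\|\cdot\|_F$ is the Frobenius norm.

### 4.1 Background Results

If $Z_1,\dots,Z_n\ge0$ are exchangeable and $L>0$, then
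$$\mathbb P\Big(Z_i>\frac Ln\sum_jZ_j\Big)\le\frac1L,\tag{2}$$
because at most $n/L$ indices can satisfy the inequality. This transfers averaged estimates to the labelled points.

Define
$$A_{ij}=\frac{\eta_\varepsilon(x_i-x_j)}{n\rho_0},\qquad V_i=1-\sum_jA_{ij},\qquad H=\operatorname{diag}(V)+A.$$
Then $\Delta_n=\frac{2\rho_0}{\sigma_\eta\varepsilon^2}(I-H)$. Hence $H\psi_{n,k}=h_k\psi_{n,k}$, where $h_1\ge h_2\ge\cdots$ and $\lambda_{n,k}=\frac{2\rho_0}{\sigma_\eta\varepsilon^2}(1-h_k)$. With $w_i=\eta_\varepsilon(\cdot-x_i)$, the eigenvalue equation reads
$$(h_k-V_i)\psi_{n,k}(x_i)=(A\psi_{n,k})(x_i)=\rho_0^{-1}\langle w_i,\psi_{n,k}\rangle_n.\tag{3}$$
For a level $t$ we set
$$p_i(t)=\sum_{k:\,h_k\ge t}\psi_{n,k}(x_i)^2,\qquad\mathsf h(t)=\#\{k:h_k\ge t\},\qquad\mathsf v(t)=\#\{i:V_i>t\}.$$
Note that $p_i(t)\le n$ and $\mathsf h(t)=\frac1n\sum_ip_i(t)$. Finally, let $v^2=\|\eta\|_2^2/(\rho_0m)$, so that $t_n=v\sqrt{2\Lambda_n}$.

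**Lemma 4.1.** *Degrees and eigenvalues.*

1. We have $\max_i|V_i-1+\rho(x_i)/\rho_0|=o_{\mathbb P}(1)$. Whp, $\max_i\|w_i\|_n^2\le C\varepsilon^{-d}$ and $\|A\|_F^2\le C\varepsilon^{-d}$.
2. Whp, $\lambda_{n,k}\ge c\min\{k^{2/d},\varepsilon^{-2}\}$ for all $k\ge2$.
3. For $z>0$, we have $\mathbb P(V_i>z+1/n)\le e^{-z^2/(2v^2)}$.

*Proof.* The first claim of Part 1 follows from Bernstein's inequality and a union bound, since $m\gg\log n$. The other two follow from it and $\eta_\varepsilon^2\le C\varepsilon^{-d}\eta_\varepsilon$.

For Part 2, partition $\Omega$ into equal cubes $Q$ of side comparable to $\varepsilon$. Take them small enough that $\eta_\varepsilon(x-y)\ge c\varepsilon^{-d}$ for $x,y$ in equal or adjacent cubes. Whp every cube contains between $cm$ and $Cm$ sample points. Let $\bar u$ equal the empirical mean $\bar u_Q$ of $u$ on each cube $Q$. Jensen's inequality gives
$$\langle u,\Delta_nu\rangle_n\ge c\varepsilon^{-2}\|u-\bar u\|_n^2+c\varepsilon^{d-2}\sum_{Q\sim Q'}(\bar u_Q-\bar u_{Q'})^2.$$
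Suppose that $(\bar u_Q)$ is orthogonal to the first $k-1$ Laplacian eigenvectors of the discrete torus of cubes, or to all of them if there are fewer. Then the last term is at least $ck^{2/d}\|\bar u\|_n^2$. The max-min principle gives the claim.

For Part 3, let
$$q_n(x)=\frac1n\sum_j\frac{\eta_\varepsilon(x-x_j)}{\rho(x_j)},\qquad\text{so that}\qquad V_i\le1-q_n(x_i).\tag{4}$$
For fixed $x$ the summands are non-negative, each has mean $1/n$, and their second moments add up to at most $v^2$. Condition on $x_i$, drop the term $j=i$ and apply Theorem 2.2(2). ∎

We will often use the following consequence of W.2:
$$|\hat\eta(\zeta)|\le C(1+|\zeta|)^{-\beta},\qquad\beta>d/2.\tag{5}$$
If $\phi\in \mathrm C_c^\infty$ equals one on the unit ball, then $\hat\eta=\hat\eta*\hat\phi$. Hence $\nabla\hat\eta$ also satisfies (5). Put
$$\gamma=d/\beta<2,\qquad\mathcal N(t)=\varepsilon^{-d}t^{-\gamma},\qquad e_\xi(x)=e^{2\pi\mathrm i\xi\cdot x},\qquad\hat\eta_\xi=\hat\eta(\varepsilon\xi)\quad(\xi\in\mathbb Z^d).$$
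Then $\eta_\varepsilon*e_\xi=\hat\eta_\xi e_\xi$, and the gradient bound gives
$$|\hat\eta_{\xi+\zeta}-\hat\eta_\xi|\le C\varepsilon(1+|\zeta|)^{\beta+1}(1+|\varepsilon\xi|)^{-\beta}.\tag{6}$$

**Lemma 4.2.** *Counting Fourier modes.* Assume W.2, let $t\to0$ as $n\to\infty$, and set $S_t=\{\xi\in\mathbb Z^d:\hat\eta_\xi\ge t\}$. Then $\#S_t\sim\kappa_\eta\mathcal N(t)$. Moreover, $\#(S_t\cap(S_t+\zeta))\sim\#S_t$ for each fixed $\zeta\in\mathbb Z^d$.

*Proof.* By (5), for a large constant $L$ the set $S_t$ lies in $\{|\varepsilon\xi|\le Lt^{-1/\beta}\}$. Let $\xi$ be uniform among the lattice points of this ball. The pair $(t^{1/\beta}\varepsilon\xi,\ |\varepsilon\xi|\bmod1)$ converges in law to $(Y,U)$, where $Y$ and $U$ are independent and uniform on $B(0,L)$ and $\mathbb R/\mathbb Z$. Indeed, for a point uniform in the continuous ball this is the Riemann–Lebesgue lemma, and rounding to the lattice changes both coordinates by $O(\varepsilon)$.

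By W.2, $\hat\eta_\xi/t$ converges in law to $|Y|^{-\beta}\Phi(U)$, which has no atom at $1$. Therefore
$$\#S_t\sim\varepsilon^{-d}t^{-d/\beta}\int_0^1\big|\{y:|y|^\beta\le\Phi_+(r)\}\big|\,dr=\kappa_\eta\mathcal N(t).$$

Fix a small $\delta>0$. By the first claim, all but a fraction $O(\delta)+o(1)$ of the $\xi\in S_t$ satisfy $\hat\eta_\xi\ge(1+\delta)t$ and $|\varepsilon\xi|\ge\delta t^{-1/\beta}$. For these, (6) gives $\xi-\zeta\in S_t$ when $n$ is large. ∎

### 4.2 Reduction to the Leverages

Let $J=\lfloor\varepsilon^{-d}\rfloor$ and define
$$\theta_{n,i}=\sum_{J<k\le K}\lambda_{n,k}^{-s}\psi_{n,k}(x_i)^2 .$$
Its reciprocal is the least energy of a unit spike at $x_i$ built from the eigenvectors with $J<k\le K$.

**Proposition 4.3.** *Constraints become penalties.* Let $s>d/2$. Let $\boldsymbol\tau_n\in[0,\infty)^N$ be random vectors with $(1+\theta_{n,i})/(1+\tau_{n,i})\to1$ in probability for each $i\le N$. Then $\|u_n-u^{\boldsymbol\tau_n}\|_n\to0$ in probability.

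*Proof.* **Step 1: Green's functions.** Define
$$G_n(x,y)=\sum_{k=2}^K\lambda_{n,k}^{-s}\psi_{n,k}(x)\psi_{n,k}(y),\qquad G(x,y)=\sum_{k\ge2}\lambda_k^{-s}\psi_k(x)\psi_k(y).$$
The second series converges uniformly, since $\mathrm W^{s,2}(\Omega)$ embeds compactly in $\mathrm C(\Omega)$. Fix $M$ with $\lambda_M<\lambda_{M+1}$, and use the superscripts $\le M$ and $>M$ for the two parts of each sum.

By Theorem 2.1, $G_n^{\le M}-G^{\le M}$ tends to zero in $\mathrm L^2(\mu_n\otimes\mu_n)$, and its diagonal tends to zero in $\mathrm L^1(\mu_n)$. Exchangeability then gives, for $i,j\le N$,
$$G_n^{\le M}(x_i,x_j)-G^{\le M}(x_i,x_j)=o_{\mathbb P}(1),\qquad\|G_n^{\le M}(\cdot,x_i)-G^{\le M}(\cdot,x_i)\|_n=o_{\mathbb P}(1).\tag{7}$$

For large $n$, the numbers $G_n^{>M}(x_i,x_i)-\theta_{n,i}$ are non-negative. By Lemma 4.1(2), their average over $i\le n$ is whp at most
$$\sum_{M<k\le J}\lambda_{n,k}^{-s}\le CM^{1-2s/d}.$$
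Also,
$$\|G_n^{>M}(\cdot,x_i)\|_n^2\le\lambda_{n,M+1}^{-s}\,G_n^{>M}(x_i,x_i).$$
For $j\ne i$, apply (2) to the indices other than $i$. It shows that $G_n^{>M}(x_j,x_i)^2\le L\|G_n^{>M}(\cdot,x_i)\|_n^2$ with probability at least $1-2/L$. Letting $n\to\infty$ and then $M\to\infty$, we obtain
$$\begin{aligned}G_n(x_i,x_j)&=G(x_i,x_j)+\theta_{n,i}\delta_{ij}+o_{\mathbb P}(1)\sqrt{1+\theta_{n,i}},\\ \|G_n(\cdot,x_i)-G(\cdot,x_i)\|_n&=o_{\mathbb P}(1)\sqrt{1+\theta_{n,i}}.\end{aligned}\tag{8}$$

**Step 2: the linear systems.** Let $\mathbf G=(G(x_i,x_j))_{i,j\le N}$ and define $\mathbf G_n$ likewise. Almost surely $\mathbf G$ is positive definite. Indeed, if $\alpha^\top\mathbf G\alpha=0$, then $\sum_i\alpha_i\delta_{x_i}$ annihilates every $\psi_k$ with $k\ge2$. It is then a multiple of $\mu$, which forces $\alpha=0$.

The first-order conditions give $u^{\boldsymbol\tau_n}=\alpha_0+\sum_i\alpha_iG(\cdot,x_i)$, where
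$$(\mathbf G+\operatorname{diag}\boldsymbol\tau_n)\alpha+\alpha_0\mathbf 1=\ell,\qquad\mathbf 1^\top\alpha=0.\tag{9}$$
If the graph is connected and $\mathbf G_n$ is invertible, then (1) has a unique solution. It equals $\alpha_0'+\sum_i\alpha_i'G_n(\cdot,x_i)$, where $\mathbf G_n\alpha'+\alpha_0'\mathbf 1=\ell$ and $\mathbf 1^\top\alpha'=0$.

Put $D=\operatorname{diag}((1+\tau_{n,i})^{-1/2})$ and $\mathbf M=D(\mathbf G+\operatorname{diag}\boldsymbol\tau_n)D$. Then
$$\alpha_0=\frac{(D\mathbf 1)^\top\mathbf M^{-1}D\ell}{(D\mathbf 1)^\top\mathbf M^{-1}D\mathbf 1},\qquad D^{-1}\alpha=\mathbf M^{-1}D(\ell-\alpha_0\mathbf 1).\tag{10}$$
The eigenvalues of $\mathbf M$ lie between two positive numbers that depend only on $x_1,\dots,x_N$. By (8), $D\mathbf G_nD=\mathbf M+o_{\mathbb P}(1)$. So $\mathbf G_n$ is invertible whp, and $(\alpha_0',\alpha')$ is given by (10) with $D\mathbf G_nD$ in place of $\mathbf M$.

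Since $|D\ell|\le|D\mathbf 1|\max_i|\ell_i|$, both $\alpha_0$ and $D^{-1}\alpha$ are $O_{\mathbb P}(1)$. For the same reason, $\alpha_0'-\alpha_0$ and $D^{-1}(\alpha'-\alpha)$ are $o_{\mathbb P}(1)$. The second line of (8) completes the proof. ∎

**Lemma 4.4.** *Penalties and leverages.* Let $s>d/2$ and fix $i$. Whp, $\theta_{n,i}\le C\varepsilon^{2s}p_{n,i}$. If $K=o(n)$, then
$$\theta_{n,i}=(1+o_{\mathbb P}(1))\Big(\frac{\sigma_\eta\varepsilon^2}{2\rho_0}\Big)^sp_{n,i}+o_{\mathbb P}(1),\qquad\theta_{n,i}\mathbb 1_{\Omega\setminus\Sigma}(x_i)=o_{\mathbb P}(1).$$

*Proof.* The first claim follows from Lemma 4.1(2).

Fix a small $\delta>0$. By Lemma 4.1(1), the following hold whp: all $V_j$ are at most $\delta/2$, at least $c_\delta n$ of them exceed $-\delta/2$, and $A$ has at most $C_\delta\varepsilon^{-d}=o(n)$ eigenvalues outside $[-\delta/2,\delta/2]$. The min-max principle gives
$$h_K\ge-\delta,\qquad h_k\le\delta\quad\text{for }k>C_\delta\varepsilon^{-d},$$
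where we may take $C_\delta\ge1$. By (2), the indices $k\le C_\delta\varepsilon^{-d}$ contribute $O_{\mathbb P}(\varepsilon^{2s-d})=o_{\mathbb P}(1)$ to both $\theta_{n,i}$ and $\varepsilon^{2s}p_{n,i}$. All other indices $k\le K$ have $|h_k|\le\delta$. Since $\delta$ is arbitrary, this proves the asymptotic formula.

If $\rho(x_i)\ge(1+3\delta)\rho_0$, then whp $h_k-V_i\ge\delta$ for all $k\le K$. Equation (3) and Bessel's inequality give $p_{n,i}\le C\delta^{-2}\varepsilon^{-d}$, and hence $\theta_{n,i}\le C\delta^{-2}\varepsilon^{2s-d}$. Letting $n\to\infty$ and then $\delta\to0$ proves the last claim. ∎

### 4.3 A Local Weyl Law

Call a deterministic level $t=t(n)>0$ *admissible* if $t\to0$ and $t\sqrt m\to\infty$. We first prove an upper bound of the right order. It will also control the vertices near $\partial\Sigma$.

**Lemma 4.5.** *A priori bounds.* Assume (5). Let $t$ be admissible, $\delta\in(0,1)$ and $U\subseteq\Omega$ closed. Then, with $C_\delta$ independent of $U$,
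$$\mathbb E\,\frac1n\sum_{i:\ x_i\in U,\ V_i\le(1-\delta)t}p_i(t)\le C_\delta\big(|U|+o(1)\big)\mathcal N(t).\tag{11}$$
Moreover,
$$\mathsf h(t)\ge\mathsf v((1+\delta)t)-O_{\mathbb P}(\mathcal N(t)).\tag{12}$$

*Proof.* **Step 1: a low-rank approximation.** Let $A_U$ consist of the rows of $A$ with $x_i\in U$. We claim that for every $g\ge m^{-1/2}$ there is a decomposition $A_U=B+E$ with
$$\mathbb E\big[\operatorname{rank}B+g^{-2}\|E\|_F^2\big]\le C\big(|U|+o(1)\big)\mathcal N(g),\tag{13}$$
uniformly in $g$.

Partition $\Omega$ into cubes of side in $[\varepsilon/2,\varepsilon]$. At most $C(|U|+o(1))\varepsilon^{-d}$ of them meet $U$. Given such a cube $Q$, let $Q^*$ be the concentric cube of side $3\varepsilon$. For $x\in Q$, the kernel $\eta_\varepsilon(x-y)$ vanishes unless $y\in Q^*$. For $y\in Q^*$ it agrees with its $4\varepsilon$-periodization, whose Fourier series is
$$(4\varepsilon)^{-d}\sum_{\xi\in\mathbb Z^d}\hat\eta(\xi/4)\,e^{2\pi\mathrm i\xi\cdot(x-y)/(4\varepsilon)}.$$
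On $Q\times Q^*$, define $B$ by keeping the terms with $|\hat\eta(\xi/4)|>g$. Set its other entries to zero.

By (5), the number of terms kept is $r\le Cg^{-\gamma}$, and the discarded terms satisfy $\sum\hat\eta(\xi/4)^2\le Cg^{2-\gamma}$. The rows in $Q$ thus add at most $r$ to the rank. By Parseval's identity, their off-diagonal entries add at most $Cg^{2-\gamma}$ to $\mathbb E\|E\|_F^2$. By Cauchy–Schwarz, $|E_{ii}|\le C(1+\sqrt r)/m$, so their diagonal entries add at most $C(1+r)/m\le Cg^{2-\gamma}$. Summing over the cubes proves (13).

**Step 2: proof of (11).** Let $\mathcal I=\{i:x_i\in U,\ g\le t-V_i<2g\}$. Let $\Psi$ be the matrix with orthonormal columns $\psi_{n,k}/\sqrt n$, for $k$ with $h_k\ge t$. Let $X$, $B_{\mathcal I}$ and $E_{\mathcal I}$ consist of the rows of $\Psi$, $B$ and $E$ indexed by $\mathcal I$. By (3),
$$XD_2-D_1X=(B_{\mathcal I}+E_{\mathcal I})\Psi,\qquad D_1=\operatorname{diag}(V_i-t+2g),\quad D_2=\operatorname{diag}(h_k-t+2g).$$
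Here $\|D_1\|\le g$ and $\|D_2^{-1}\|\le1/(2g)$.

Let $\Pi$ be the orthogonal projection onto the range of $B_{\mathcal I}$. Since $\|X\|\le1$, we have $\|\Pi X\|_F^2\le\operatorname{rank}B$. We also have $(I-\Pi)X=(I-\Pi)(D_1X+E_{\mathcal I}\Psi)D_2^{-1}$. Hence
$$\|X\|_F\le\sqrt{\operatorname{rank}B}+\tfrac12\|X\|_F+\tfrac1{2g}\|E\|_F,$$
and therefore
$$\frac1n\sum_{i\in\mathcal I}p_i(t)=\|X\|_F^2\le8\operatorname{rank}B+2g^{-2}\|E\|_F^2.$$
Take expectations, use (13), and sum over $g=2^j\delta t$ for $j\ge0$. This gives (11).

**Step 3: proof of (12).** Take $U=\Omega$ and $g=\delta t$. At most $\operatorname{rank}B+g^{-2}\|E\|_F^2=O_{\mathbb P}(\mathcal N(t))$ singular values of $A$ exceed $g$. Now apply the min-max principle on the vectors supported in $\{i:V_i>(1+\delta)t\}$. ∎

The next result identifies the constant.

**Proposition 4.6.** *Local Weyl law.* Assume M.2, W.2 and $m\ge n^c$. Let $t$ be admissible and $\delta\in(0,1)$. Then
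$$\frac1n\sum_{i:\ V_i\le(1-\delta)t}\Big|\frac{\rho_0\,p_i(t)}{\kappa_\eta\mathcal N(t)}-\mathbb 1_\Sigma(x_i)\Big|=o_{\mathbb P}(1).\tag{14}$$
Consequently, $\rho_0p_i(t)/(\kappa_\eta\mathcal N(t))\to\mathbb 1_\Sigma(x_i)$ in probability for each fixed $i$, and
$$(|\Sigma|-o_{\mathbb P}(1))\kappa_\eta\mathcal N(t)\le\mathsf h(t)\le(|\Sigma|+o_{\mathbb P}(1))\kappa_\eta\mathcal N(t)+\mathsf v((1-\delta)t).\tag{15}$$

*Proof.* Let $P$ be the spectral projection of $H$ on $[t,\infty)$. Let $T$ be the inverse of $H$ on the range of $P$, extended by zero. Thus $TH=P$ and $\|T\|\le1/t$. By (3), $p_i(t)$ is close to $\rho_0^{-2}\|Tw_i\|_n^2$ when $|V_i|\ll t$. We compute $Tw_i$ by expanding $w_i$ in localized plane waves.

Fix a smooth function $0\le\chi\le1$ with compact support in the interior of $\Sigma$. For a large constant $L$, let
$$S=\{\xi\in\mathbb Z^d:|\varepsilon\xi|\le Lt^{-1/\beta}\}\supseteq S_t,\qquad f_\xi=\chi e_\xi .$$
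For fixed $L$ we have $\#S\asymp\mathcal N(t)$. In Steps 1–4, constants may depend on $\chi$.

**Step 1: sampling.** Let $\phi=1$ or $\phi=\chi^2$. Uniformly over trigonometric polynomials $F$ with frequencies in $S$,
$$\Big|\int\phi|F|^2\,d\mu_n-\int\phi|F|^2\,d\mu\Big|\le o_{\mathbb P}(1)\int|F|^2\,dx.\tag{16}$$
To see this, apply Theorem 2.2(1) to the centred versions of the rank-one matrices $\frac1n\phi(x_j)\big(e_\xi(x_j)\overline{e_\zeta(x_j)}\big)_{\xi,\zeta\in S}$. The norm bound and the variance parameter are both $O(\#S/n)=O(m^{\gamma/2-1})$. This is $o(1/\log n)$, since $\gamma<2$ and $m\ge n^c$.

**Step 2: plane waves are approximate eigenvectors.** For large $n$, we have $\rho=\rho_0$ within distance $\varepsilon$ of the support of $\chi$. Given $x_j$, the variable $(Af_\xi)(x_j)$ therefore has mean $(\eta_\varepsilon*f_\xi)(x_j)+O(1/m)$ and variance $O(1/m)$. Similarly, $\mathbb E[V_j^2\mid x_j]\le C/m$ if $x_j\in\operatorname{supp}\chi$. Thus, uniformly in $\xi$,
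$$\mathbb E\|Hf_\xi-\eta_\varepsilon*f_\xi\|_n^2\le C/m.\tag{17}$$
Expanding $\chi$ in its Fourier series and using (5) and (6), we also have
$$\|\eta_\varepsilon*f_\xi-\hat\eta_\xi f_\xi\|_\infty\le C\varepsilon(1+|\varepsilon\xi|)^{-\beta},\qquad\|\eta_\varepsilon*f_\xi\|_\infty\le C(1+|\varepsilon\xi|)^{-\beta}.\tag{18}$$

Define
$$z_\xi=T(\eta_\varepsilon*f_\xi)-\mathbb 1_{S_t}(\xi)f_\xi=T(\eta_\varepsilon*f_\xi-Hf_\xi)+\big(P-\mathbb 1_{S_t}(\xi)\big)f_\xi.$$
By (17), the first term on the right has mean square norm at most $C/(mt^2)=o(1)$. By the spectral theorem, the second has norm at most
$$\min\Big\{1,\frac{\|(H-\hat\eta_\xi)f_\xi\|_n}{|\hat\eta_\xi-t|}\Big\}.$$
Fix a small $\nu>0$. By (17) and (18), this bound tends to zero in mean square, uniformly over the $\xi$ with $|\varepsilon\xi|\ge\nu t^{-1/\beta}$ and $|\hat\eta_\xi-t|\ge\nu t$. By Lemma 4.2, the number of other $\xi$ is at most $(C\nu+o(1))\mathcal N(t)$. Since $\nu$ is arbitrary,
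$$\sum_{\xi\in S}\mathbb E\|z_\xi\|_n^2=o(\mathcal N(t)).$$
Applying (16) to the polynomials $x\mapsto\sum_{\xi\in S}\overline{e_\xi(x)}z_\xi(x_j)$ and averaging over $j$, we obtain
$$\frac1n\sum_i\Big\|\sum_{\xi\in S}\overline{e_\xi(x_i)}\,z_\xi\Big\|_n^2=o_{\mathbb P}(\mathcal N(t)).\tag{19}$$

**Step 3: the remaining frequencies.** Put
$$r_x(y)=\chi(x)\eta_\varepsilon(y-x)-\sum_{\xi\in S}\overline{e_\xi(x)}\,(\eta_\varepsilon*f_\xi)(y).$$
For fixed $y$, the sum is a partial Fourier series in $x$ of the first term. By Parseval's identity and (18),
$$\int|r_x(y)|^2dx\le C\sum_{\xi\notin S}(1+|\varepsilon\xi|)^{-2\beta}\le CL^{d-2\beta}t^2\mathcal N(t),$$
with $C$ independent of $L$. On the diagonal, (18) and Cauchy–Schwarz give $\frac1n|r_x(x)|^2\le C\#S/m=o(t^2\mathcal N(t))$. Since $\|T\|\le 1/t$, it follows that
$$\mathbb E\,\frac1n\sum_i\|Tr_{x_i}\|_n^2\le\big(CL^{d-2\beta}+o(1)\big)\mathcal N(t).\tag{20}$$

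**Step 4: the main term.** Let $F=\sum_{\xi\in S_t}e_\xi$. If $\chi(x_i)=1$, the definitions give
$$Tw_i=\chi F(\cdot-x_i)+\sum_{\xi\in S}\overline{e_\xi(x_i)}\,z_\xi+Tr_{x_i}.\tag{21}$$
The Fourier coefficients of $|F|^2/\#S_t$ are $\#(S_t\cap(S_t+\zeta))/\#S_t$. They are bounded by one and tend to one by Lemma 4.2. As $\chi^2$ is smooth, (16) yields, uniformly in $x$,
$$\|\chi F(\cdot-x)\|_n^2=\big(\rho_0\chi(x)^2+o_{\mathbb P}(1)\big)\kappa_\eta\mathcal N(t).$$
Let $y_i=\|Tw_i\|_n/\sqrt{\rho_0\kappa_\eta\mathcal N(t)}$, which does not depend on $L$. Insert (19) and (20) into (21), and let $n\to\infty$ and then $L\to\infty$. We find $\frac1n\sum_{\chi(x_i)=1}|y_i-1|^2=o_{\mathbb P}(1)$. By Cauchy–Schwarz,
$$\frac1n\sum_{i:\ \chi(x_i)=1}|y_i^2-1|=o_{\mathbb P}(1).\tag{22}$$

**Step 5: conclusion.** Fix $\nu>0$ and split the indices with $V_i\le(1-\delta)t$ into three groups.

*Indices with $\chi(x_i)=1$.* By (3), $\rho_0p_i(t)/(\kappa_\eta\mathcal N(t))$ equals $y_i^2$ times a weighted mean of the numbers $(1-V_i/h_k)^{-2}$ with $h_k\ge t$. These numbers are at most $\delta^{-2}$ and differ from one by at most $C_\delta|V_i|/t$. Hence
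$$\Big|\frac{\rho_0p_i(t)}{\kappa_\eta\mathcal N(t)}-1\Big|\le C_\delta\Big(|y_i^2-1|+\frac{|V_i|}t\Big).$$
This group contributes $o_{\mathbb P}(1)$ to (14), by (22) and the bound $\mathbb E[V_i^2\mid x_i]\le C/m$.

*Indices with $\rho(x_i)>\rho_0+\nu$.* By Lemma 4.1(1), whp all of these have $V_i\le-\nu/(2\rho_0)$. Then (3) gives $p_i(t)\le C_\nu\varepsilon^{-d}=o(\mathcal N(t))$.

*The other indices.* Their points lie in $U=\overline{\{\chi<1\}}\cap\{\rho\le\rho_0+\nu\}$. By (11), their expected contribution is at most $C_\delta(|U|+o(1))$, with $C_\delta$ independent of $\chi$ and $\nu$. Since $|\partial\Sigma|=0$, we can choose $\chi$ and $\nu$ to make $|U|$ arbitrarily small.

This proves (14). By Lemma 4.1(3), $\mathbb P(V_i>(1-\delta)t)\to0$. The statement for fixed $i$ now follows from (2). Finally, (15) follows from $\mathsf h(t)=\frac1n\sum_ip_i(t)$, $p_i(t)\le n$ and $\mu_n(\Sigma)\to\rho_0|\Sigma|$. ∎

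### 4.4 Vertices of Low Degree

**Lemma 4.7.** *The $K$-th lowest degree.* Assume M.2, $m\ge n^c$ and $K=o(n)$. For each $\delta\in(0,1)$, in probability,
$$\frac{\mathsf v((1+\delta)t_n)}K\to0,\qquad\frac{\mathsf v((1-\delta)t_n)}K\to\infty.$$

*Proof.* Note that $\Lambda_n\to\infty$, $\Lambda_n\le\log n$, and $t_n$ is admissible.

**Upper bound.** We treat separately the two subsequences determined by the minimum in $\Lambda_n$. If $\Lambda_n=\log(n/K)$, then Lemma 4.1(3) gives, for large $n$,
$$\mathbb E\,\mathsf v((1+\delta)t_n)\le ne^{-(1+\delta)\Lambda_n}=o(K).$$

Suppose that $e^{\Lambda_n}=\varepsilon^{-d}$. We show by chaining that $\mathsf v((1+\delta)t_n)=0$ whp. Recall $q_n$ from (4). The function $\eta(|\cdot|)$ is bounded and of bounded variation. So $q_n(x)-q_n(x')$ is a sum of independent centred terms bounded by $C/m$, with total variance at most $C|x-x'|/(\varepsilon m)$.

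Fix $j_0\ge1$ and let $j_1=\lceil\log_2n\rceil$. For $j_0\le j\le j_1$, let $\mathcal Z_j$ be a $2^{-j}\varepsilon$-net of $\Omega$ with at most $C2^{jd}e^{\Lambda_n}$ points. By Theorem 2.2(2), whp
$$q_n\ge1-(1+\delta/2)t_n\quad\text{on }\mathcal Z_{j_0}.$$
By Bernstein's inequality, whp, for all $j_0<j\le j_1$ the increment of $q_n$ from any point of $\mathcal Z_j$ to a nearest point of $\mathcal Z_{j-1}$ has modulus at most
$$C\sqrt{2^{-j}(j+\Lambda_n)/m}+C(j+\Lambda_n)/m.$$
Conditioning on $x_i$, the same inequality bounds all increments from the sample points to $\mathcal Z_{j_1}$ by $C(\log n)/m$, whp. Along any chain these bounds add up to at most $C2^{-j_0/4}t_n+C(\log n)^2/m$. This is below $\delta t_n/2$ when $j_0$ and then $n$ are large. By (4), $\max_iV_i\le(1+\delta)t_n$ whp.

**Lower bound.** Let $O$ be a ball whose closure lies in the interior of $\Sigma$. Put $z=(1-\delta)t_n$ and $Y=\#\{i:x_i\in O,\ V_i>z\}$. For large $n$, the probability $\pi_n=\mathbb P(V_1>z\mid x_1=x)$ does not depend on $x\in O$. Given $x_1=x$, the variable $V_1$ has mean $O(1/m)$ and variance $(1+o(1))v^2$, and its random summands are bounded by $C/m$. Theorem 2.2(3) gives, for large $n$,
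$$\pi_n\ge e^{-(1-\delta)\Lambda_n}\gg\max\{K/n,\varepsilon^d\}.\tag{23}$$

Let $\pi_n'$ be the same probability with the contribution of $x_2$ to the degree deleted. Then $(1-C\varepsilon^d)\pi_n'\le\pi_n\le\pi_n'$. Given $x_1,x_2\in O$, the event $\{V_1>z,\ V_2>z\}$ always has probability at most $\pi_n'$.

If $|x_1-x_2|>2\varepsilon$, it has probability at most $(\pi_n')^2$. To see this, condition on the numbers of other sample points in the disjoint balls $B(x_1,\varepsilon)$ and $B(x_2,\varepsilon)$. The two events become independent, and the probability of each is non-increasing in the corresponding count. The counts are multinomial, so the second is stochastically decreasing in the first. The events are therefore negatively correlated.

We conclude that $\mathbb EY=n\mu(O)\pi_n$ and
$$\mathbb EY^2\le\mathbb EY+n^2\mu(O)^2(\pi_n')^2+Cn^2\varepsilon^d\pi_n'=(1+o(1))(\mathbb EY)^2,$$
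where we used (23). Hence $Y/\mathbb EY\to1$ in probability, and $\mathbb EY\gg K$ by (23). ∎

### 4.5 Proofs of the Main Results

*Proof of Theorem 3.1.* Let $s>d/2$. By (2), $p_{n,i}=O_{\mathbb P}(K)$. Lemma 4.4 gives $\theta_{n,i}=O_{\mathbb P}(K\varepsilon^{2s})=o_{\mathbb P}(1)$, so Proposition 4.3 applies with $\boldsymbol\tau_n=\boldsymbol0$.

Now let $s\le d/2$. Points have zero $\mathrm W^{s,2}$-capacity, so there are smooth interpolants of arbitrarily small energy. Eigenfunction expansions of smooth functions converge in $\mathrm C^\infty$. Hence the least energy $E_M$ of an interpolant in $\operatorname{span}\{\psi_k\}_{k\le M}$ tends to zero, almost surely, as $M\to\infty$.

By the argument used for $\mathbf G$, the matrix $\mathbf G^{\le M}=(G^{\le M}(x_i,x_j))_{i,j\le N}$ is invertible for large $M$. In that case
$$E_M=\min_{c\in\mathbb R}\,(\ell-c\mathbf 1)^\top(\mathbf G^{\le M})^{-1}(\ell-c\mathbf 1).$$
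The same formula holds on the graph, and (7) is valid for every $s>0$. Since $K\ge M$ eventually, letting $n\to\infty$ and then $M\to\infty$ gives $\langle u_n,\Delta_n^su_n\rangle_n=o_{\mathbb P}(1)$. The claim follows because $\lambda_{n,2}\ge c$ whp. ∎

*Proof of Theorem 3.3.* Define $t_n'$ by $|\Sigma|\kappa_\eta\mathcal N(t_n')=K$, and let $t^*=\max\{t_n,t_n'\}$. This level is admissible because $K\varepsilon^d\to\infty$, and
$$\kappa_\eta\mathcal N(t^*)=\min\{K/|\Sigma|,R_n\}.$$
We claim that, for each $\delta\in(0,1)$, whp
$$\mathsf h((1+\delta)t^*)<K<\mathsf h((1-\delta)t^*).\tag{24}$$
For the first inequality, (15) and Lemma 4.7 give
$$\mathsf h((1+\delta)t^*)\le\big((1+\delta)^{-\gamma}+o_{\mathbb P}(1)\big)K+\mathsf v((1+\delta/2)t_n)=\big((1+\delta)^{-\gamma}+o_{\mathbb P}(1)\big)K.$$
For the second, consider first the $n$ with $t^*=t_n'$. Then (15) gives $\mathsf h((1-\delta)t^*)\ge((1-\delta)^{-\gamma}-o_{\mathbb P}(1))K$. For the other $n$ we have $t^*=t_n$ and $\mathcal N(t_n)\le CK$. Then (12) gives
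$$\mathsf h((1-\delta)t_n)\ge\mathsf v((1-\delta^2)t_n)-O_{\mathbb P}(K),$$
which exceeds $K$ whp by Lemma 4.7. This proves (24).

On the event (24), we have $p_i((1+\delta)t^*)\le p_{n,i}\le p_i((1-\delta)t^*)$. Apply Proposition 4.6 at both levels and let $\delta\to0$. ∎

*Proof of Theorem 3.2.* By passing to subsequences, we may assume that either $K\varepsilon^{2s}\to0$ or $K\varepsilon^{2s}\ge c$. In the first case $\tau_n\to0$ and $\theta_{n,i}=o_{\mathbb P}(1)$. In the second case $K\varepsilon^d\to\infty$, and $n\varepsilon^{2s}\ge c$ gives $m\ge cn^{1-d/(2s)}$. So Theorem 3.3 applies, and with Lemma 4.4 it yields
$$\theta_{n,i}=(1+o_{\mathbb P}(1))\,\tau_n\mathbb 1_\Sigma(x_i)+o_{\mathbb P}(1).$$
In both cases, Proposition 4.3 gives $\|u_n-u^{\boldsymbol\tau_n}\|_n=o_{\mathbb P}(1)$.

If $\tau_n\to0$, then $u^{\boldsymbol\tau_n}\to u^{\boldsymbol0}$ uniformly by (10), so (1) is well-posed.

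Otherwise, $\tau_n\to\tau\in(0,\infty]$ along a subsequence. Consider the event that $x_1,\dots,x_N\in\Sigma$, which has positive probability. On this event, (10) shows that $u^{\boldsymbol\tau_n}$ converges uniformly. The limit is $u^{\tau\mathbf 1}$ if $\tau<\infty$, and the constant $\frac1N\sum_i\ell_i$ if $\tau=\infty$.

Neither limit interpolates the labels. For the constant this follows from D.2. If $u^{\tau\mathbf 1}$ interpolated them, then (9) would give $\tau\alpha=0$, so $u^{\tau\mathbf 1}$ would be constant, again contradicting D.2. The limit is continuous, so it differs from $u^{\boldsymbol0}$ in $\mathrm L^2(\mu)$. Hence (1) is not well-posed. ∎

*Proof of Corollary 3.4.* Here $\rho_0=|\Sigma|=1$ and $\Lambda_n\asymp\log n$. Thus
$$\varepsilon^{2s}K\sim n^{b-2sa},\qquad\varepsilon^{2s}R_n\asymp n^{\frac d{2\beta}(1-a/a_*)}(\log n)^{-\frac d{2\beta}}.$$
In the three cases, $\tau_n$ tends to $0$, $(\sigma_\eta/2)^s$ and $\infty$ respectively. The corresponding limits were identified in the previous proof. ∎

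*Proof of Proposition 3.5.* By Theorem 3.1 and a subsequence argument, we may assume that $K\varepsilon^{2s}\ge c$. As above, $m$ is then at least a positive power of $n$. The bound (5) holds for every $\beta$. Choose $\beta$ so large that
$$\varepsilon^{2s}\mathcal N(t_n)\le Cn^{-a(2s-d)+d/(2\beta)}\to0.$$
In particular, $\mathcal N(t_n)=o(K)$. By (12) and Lemma 4.7, whp $\mathsf h(t_n/2)>K$, and so $p_{n,i}\le p_i(t_n/2)$. For fixed $i$, Lemma 4.1(3) gives $V_i\le t_n/4$ whp. Then (11) with $U=\Omega$, together with (2), gives $p_{n,i}=O_{\mathbb P}(\mathcal N(t_n))$. By Lemma 4.4, $\theta_{n,i}=o_{\mathbb P}(1)$, and Proposition 4.3 completes the proof. ∎
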